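# Patience and Profit in Dynamic Choice over Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents a subset of $n$ tools each period and sees the values only of the tools she rents. Values may be arbitrarily correlated across tools. Gross rewards are monotone, submodular, and lie in $[0,1]$. The discount factor is $\alpha$, so the horizon is $T=1/(1-\alpha)$. I determine the limit of minimax regret per period as $n$ grows, and show that it is a staircase. If $T=n^{1+\gamma}$, where $\gamma>0$ and $1/\gamma$ is not an integer, the limit is $(1-1/L)^L$ with $L=\lceil 1/\gamma\rceil$. It is $0$ above $n^2$, $1/4$ between $n^{3/2}$ and $n^2$, $8/27$ between $n^{4/3}$ and $n^{3/2}$, and so on. If $T=n^{1+o(1)}$ and $T/(n\ln n)\to\infty$, the limit is $1/e$, and a heuristic that evaluates one tool at a time attains it. The lower bounds hold for perfect substitutes, and for a decision maker who knows the prior and has unlimited computing power.

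*Keywords:* Multi-armed bandits, dependent arms, heuristics, minimax regret, submodularity

*JEL Classification Numbers:* C63, D81, D83

## 1 Introduction

### 1.1 Overview

A firm that keeps experts on staff learns what each of them is worth only by paying them. Since experts substitute for one another, it must also learn which of them fit together. Francetich (2014) models this as the repeated choice of a bundle of "tools," a multi-armed bandit problem with dependent arms.

He compares two kinds of heuristics. *Tool-based* heuristics ask whether each tool pays for itself, as a cost accountant would. *Bundle-based* heuristics search over combinations. The first kind can settle on the wrong bundle, yet some of its members do well in his simulations. He suggests that discounting is the reason: a more sophisticated rule needs more time before its sophistication pays.

His formal criteria concern the long run, so they cannot test this suggestion. Testing it requires knowing how much *any* strategy can guarantee at a given discount factor. This paper answers that question for large tool sets.

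Let there be $n$ tools, let gross rewards lie in $[0,1]$, and call $T=1/(1-\alpha)$ the horizon. *Regret* is the shortfall of the normalized discounted payoff from the profit of the best bundle. Table 1 gives the limit, as $n\to\infty$, of the smallest regret that can be guaranteed.

| Horizon $T$ | Minimax regret per period |
|---|---|
| $T/n\to0$ | $1$ |
| $T=n^{1+o(1)}$ and $T/(n\ln n)\to\infty$ | $1/e\approx0.368$ |
| $\vdots$ | $\vdots$ |
| $T=n^{1+\gamma}$, $1/4<\gamma<1/3$ | $81/256\approx0.316$ |
| $T=n^{1+\gamma}$, $1/3<\gamma<1/2$ | $8/27\approx0.296$ |
| $T=n^{1+\gamma}$, $1/2<\gamma<1$ | $1/4$ |
| $T=n^{1+\gamma}$, $\gamma>1$ | $0$ |

Table 1: The staircase, with unrestricted tool costs.

Patience pays in jumps, at the horizons $n^{1+1/L}$ for $L=1,2,\ldots$ Between two jumps, more patience does not improve the limiting guarantee. I also find the best guarantee on profit for each given revenue and cost of the benchmark bundle.

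The second row confirms Francetich's suggestion in a worst-case sense. Its value is attained by a tool-based heuristic, which compares each tool's incremental contribution with a multiple of its cost. At those horizons no strategy guarantees more, not even the solution of the Bayesian dynamic program.

The steps come from differences in costs. To learn whether a tool of cost $c_x$ pays for itself takes on the order of $1/c_x$ periods. The bill is therefore about the same for every tool, and is of order $n$ in total. To learn how an expensive tool fits with a large bundle of cheap ones, the decision maker must rent the expensive tool for as long as it takes to evaluate the cheap ones. With horizon $T$, she can afford this only for tools whose costs are within a factor of about $T/n$ of each other. The relevant costs run from about $1/n$ to $1$, so they fall into $L\approx\ln n/\ln(T/n)$ classes. She can optimize within a class, and proceed greedily across classes. The main work of the paper is to show that nothing better is possible.

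### 1.2 Related literature

The model is due to Francetich (2014). Francetich and Kreps (2020a,b) develop it further, studying prior-free and Bayesian heuristics through long-run results and simulations.

The constants in Table 1 are familiar from static optimization. Nemhauser, Wolsey and Fisher (1978) show that greedy choice of $L$ items loses at most a fraction $(1-1/L)^L$ of the optimum. Feige (1998) shows that improving on $1/e$ is NP-hard for coverage problems. For revenue minus cost, the curve that I call $\Phi_\infty$ appears in Kleinberg, Papadimitriou and Raghavan (2004), Feige et al. (2013), and Jin et al. (2021). My heuristics use static methods from this literature: the declining thresholds of Badanidiyuru and Vondrák (2014), and the distorted objective of Harshaw et al. (2019). What is new is that these guarantees are the exact limits on *learning*, with $L$ set by the discount factor.

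Work on submodular bandits usually takes a fraction of the optimum as its benchmark, for computational reasons; see Streeter and Golovin (2008) and, for maximum rewards with costs, Pasteris et al. (2019). Tajdini, Jain and Jamieson (2024) study the statistical trade-off between greedy and exhaustive search when only the total reward is observed and bundle size is capped. Here all carried tools are observed and any bundle can be rented.

With independent values and a cap on bundle size, regret per period for maximum rewards is of order $\sqrt{n/T}$ up to logarithms (Hu and Ghuge, 2026). Simchowitz, Jamieson and Recht (2016) show that correlation can hide the best subset from low-order statistics. McGregor and Vu (2019) find a barrier at $1/e$ that is due to limited memory. I know of no earlier result that identifies the steps in Table 1.

The lower bound borrows two ideas. Hiding a disjoint cover among sets that look independent goes back to Feige (1998). Matching low-order moments is standard in statistical lower bounds (e.g., Wu and Yang, 2016). Lemma 3 is a weak form of a theorem of Austrin and Håstad (2011), included with a short proof.

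### 1.3 Outline of the paper

Section 2 sets up the model and Section 3 states the main theorem. Section 4 defines the heuristics. Section 5 gives their guarantees and the matching impossibility results. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Problem Formulation

The tool set $X$ has $n\ge2$ elements. Tool $x$ has a known cost $c_x>0$ per period, and $c(a):=\sum_{x\in a}c_x$. In each period $t=0,1,\ldots$ the decision maker chooses a bundle $a_t\subseteq X$. A value profile $v_t=(v_{xt})_{x\in X}$ is then drawn from an unknown distribution $\mu$ on a finite set $V$, independently across periods. She observes $v_{xt}$ for $x\in a_t$ and receives $W(a_t,v_t)-c(a_t)$.

The gross reward $W(a,v)\in[0,1]$ is a known function that depends only on the values of the tools in $a$. For each $v$, the set function $W(\cdot,v)$ is non-decreasing and submodular, with $W(\emptyset,v)=0$. Up to the scale of rewards, this covers the model of Francetich (2014). Its leading case is *total perfect substitution*, $W(a,v)=\max_{x\in a}v_x$. A decision maker who carries $a$ can compute $W(b,v_t)$ for every $b\subseteq a$.

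Given $\mu$, write $f(a):=E^\mu[W(a,v)]$ and $r(a):=f(a)-c(a)$. The function $f$ is non-decreasing and submodular. With discount factor $\alpha\in(0,1)$ and horizon $T:=1/(1-\alpha)$, the payoff of a possibly randomized strategy $\sigma$ is

$$w(\sigma,\mu):=(1-\alpha)\,E^{\sigma,\mu}\left[\sum_{t=0}^\infty\alpha^t r(a_t)\right].$$

A *specification* consists of $X$, $V$, $W$ and the costs. To track the role of cost dispersion, I fix a parameter $\beta\in(0,1]$. If $\beta<1$, all costs must be at least $n^{-\beta}$. If $\beta=1$, costs are unrestricted.

**Definition 1.** *The **minimax regret** is*

$$\mathcal R:=\sup\ \inf_\sigma\ \sup_\mu\left[\max_{a\subseteq X}r(a)-w(\sigma,\mu)\right],$$

*where the outer supremum is over specifications with $n$ tools.*

**Definition 2.** *For $0<C<F\le1$, let $\mathcal M(F,C)$ be the set of distributions under which some bundle has expected gross reward $F$ and cost $C$. The **best guarantee** is*

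$$\mathcal G(F,C):=\inf\ \sup_\sigma\ \inf_{\mu\in\mathcal M(F,C)}w(\sigma,\mu),$$

*where the outer infimum is over specifications with $n$ tools for which $\mathcal M(F,C)$ is non-empty.*

## 3 Optimality and Asymptotic Results

For $F\in[0,1]$, $C\ge0$ and a positive integer $L$, define

$$\Phi_L(F,C):=\sup_{j=0,1,2,\ldots}\left\{F\left[1-\left(1-\tfrac1L\right)^j\right]-\frac{jC}{L}\right\},$$

with $0^0=1$. This is the best profit available from blocks that each cost $C/L$ and independently deliver $F$ with probability $1/L$. In particular, $\Phi_1(F,C)=(F-C)^+$. The continuous counterpart is

$$\Phi_\infty(F,C):=\sup_{s\ge0}\left\{F(1-e^{-s})-sC\right\}=\int_0^1\left(F-\frac Cs\right)^+ds,$$

which equals $F-C-C\ln(F/C)$ for $0<C\le F$. All of these functions vanish when $C\ge F$.

**Theorem 1.** *Fix $\beta\in(0,1]$ and $0<C<F\le1$. Let $n\to\infty$, with $T$ depending on $n$.*

1. *If $T/n\to0$, then $\mathcal R\to1$ and $\mathcal G(F,C)\to0$.*
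2. *If $T/(n\ln n)\to\infty$ and $\ln T/\ln n\to1$, then $\mathcal R\to1/e$ and $\mathcal G(F,C)\to\Phi_\infty(F,C)$.*
3. *Suppose that $\ln T/\ln n\to1+\gamma$, where $\gamma>0$ and $\beta/\gamma$ is not an integer. Let $L:=\lceil\beta/\gamma\rceil$. Then*
$$\mathcal R\to\left(1-\frac1L\right)^L\qquad\text{and}\qquad\mathcal G(F,C)\to\Phi_L(F,C).$$

*The limits are the same if only specifications with total perfect substitution and two-valued tools are allowed.*

The guarantees are attained by prior-free heuristics that know neither $F$ nor $C$. The impossibility results are proved for priors with finite support. Hence the limits for $\mathcal R$ also describe the expected regret of the optimal Bayesian strategy, in the worst case over specifications and priors.

For instance, let $\beta=1$ and suppose that the best bundle brings in $1$ and costs $1/2$. A profit of $1/2$ can be guaranteed in the limit at horizons above $n^2$. The guarantee falls to $1/4$ below $n^2$, to $2/9$ below $n^{3/2}$, and to about $0.153$ in case 2.

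## 4 Some Heuristics

The heuristics in Francetich (2014) begin by carrying all tools for a common probation period. When costs differ, this is expensive.

**Example 1.** Let $n=2k$, with total perfect substitution. There are $k$ worthless tools of cost $1$. The other $k$ tools cost $C/k$ each, where $C<1$. In each period one of them, drawn uniformly, has value $1$, and the rest have value $0$. The best bundle earns $1-C$.

The total-contribution, incremental-contribution and simple bundle-based heuristics carry $X$ for $T_1$ periods. They then discard for good every tool that has not yet been useful. At most $T_1$ tools survive, so the payoff is at most

$$(1-\alpha^{T_1})(1-k)+\alpha^{T_1}\frac{T_1}{k}\le\alpha^{T_1}T_1\left(\frac1k-\frac{k-1}{T}\right).$$

If $T\le k(k-1)$, this is non-positive for every $T_1$.

The remedy is to make the length of probation inversely proportional to cost. Fix an accuracy $\varepsilon\in(0,1/10]$. Tools that cost more than $1$ are never carried. Tools that cost at most $\varepsilon n^{-\beta}$ are *negligible*, and are always carried. They form the *initial staff*. Its cost is at most $\varepsilon$, since it is empty when $\beta<1$.

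A *class* consists of the non-negligible tools with costs in an interval $(u,u']$. Given a staff $A$ and a class, let $Y$ be the members of the class that are not in $A$. A *trial* carries $A\cup Y$ for

$$m:=\left\lceil\frac{12\ln(n/\varepsilon)}{\varepsilon^2u}\right\rceil$$

periods. For $S\subseteq Y$, let $I(S):=f(A\cup S)-f(A)$ be the incremental contribution of $S$. Let $\hat I(S)$ be the average of $W(A\cup S,v_t)-W(A,v_t)$ over the trial.

### Tool-based heuristics

**Hurdle heuristic.** *Use the classes $(2^{-i},2^{1-i}]$ for $1\le i\le\lceil\log_2(n/\varepsilon)\rceil$. Let $P$ be the least integer with $(1+\varepsilon)^P\ge1/\varepsilon$, and set $\theta_p:=(1+\varepsilon)^{P-p}$. Begin with the initial staff. In pass $p=0,\ldots,P$, do the following for each class in turn.*

1. *Run a trial of the class with the current staff.*
2. *Starting from $S=\emptyset$, go through $Y$ in any order, adding $x$ to $S$ if $\hat I(S\cup\{x\})-\hat I(S)\ge\theta_pc_x$.*
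3. *Add $S$ to the staff.*

*After the last pass, carry the staff forever.*

A firm that follows this rule hires an expert when her incremental contribution covers her wage $\theta_p$ times over. It lowers the hurdle gradually and calls rejected candidates back. It makes at most $n$ evaluations per pass.

### Bundle-based heuristics

**$L$-class heuristic.** *Let $\rho:=(n^\beta/\varepsilon)^{1/L}$, and use the classes $(\rho^{-i},\rho^{1-i}]$ for $1\le i\le L$. Let $q:=1-1/L$ and $J:=\lceil L\ln(1/\varepsilon)\rceil$. For each $j=0,\ldots,J$, build a candidate staff from the initial staff in $j$ rounds. In round $s=1,\ldots,j$:*

1. *Run a trial of each class with the current staff.*
2. *Add a set $S_s$ that maximizes $q^{j-s}\hat I(S)-c(S)$ over all classes and all $S\subseteq Y$.*

*Finally, carry forever a candidate with the highest score $\sum_s[\hat I(S_s)-c(S_s)]$.*

This firm evaluates teams, but only teams whose members earn comparable wages. Its search within a class may take exponential time.

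## 5 Evaluating Heuristics: Formal Criteria

The first two propositions give the guarantees. They hold for every $n\ge2$, every specification, and every $\mu$. The constants do not depend on any of these.

**Proposition 1.** *For every $\delta>0$ there are $\varepsilon$ and $\Lambda$ such that, if $T\ge\Lambda n\ln n$, the payoff of the hurdle heuristic is at least $\max_a\Phi_\infty(f(a),c(a))-\delta$.*

**Proposition 2.** *For every $L\ge1$ and $\delta>0$ there are $\varepsilon$ and $\Lambda$ such that, if $T\ge\Lambda n^{1+\beta/L}\ln n$, the payoff of the $L$-class heuristic is at least $\max_a\Phi_L(f(a),c(a))-\delta$.*

The next proposition is the central result. It shows that the $L$-class guarantee cannot be improved until the horizon is almost long enough to use $L-1$ classes.

**Proposition 3.** *Fix $L\ge2$, $0<\gamma<\beta/(L-1)$, $0<C<F\le1$, and $\delta>0$. For all large $n$, there are a specification with total perfect substitution and values in $\{0,F\}$, and a prior with finite support in $\mathcal M(F,C)$, with the following property. If $2\le T\le n^{1+\gamma}$, every strategy has expected payoff at most $\Phi_L(F,C)+\delta$.*

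To see the idea, take $L=2$ and $\beta=F=1$. Cheap tools are arranged in almost $n$ cells. Each period one cell is drawn, and only the cheap tools in that cell can be useful. Each of them works in half of the circumstances that can arise there.

There are also almost $n$ expensive tools, each of which works in half of all circumstances. For all but one of them, this half is drawn at random. Such a tool, together with one cheap tool per cell, succeeds about three quarters of the time. The exception fails exactly where one particular cheap tool in each cell works. Together with those cheap tools, it always succeeds.

The cheap tools can be designed so that $d$ observations from a cell do not reveal whether an expensive tool is the exception. Here $d$ is a large constant. Since the decision maker cannot choose the cell, testing one candidate takes almost $n$ periods. Testing them all costs almost $n^2$.

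For larger $L$, the construction must also keep her from finding part of the good bundle and using it to find the rest. The proof arranges the tools in a tree, with all complementarities along one hidden path.

The last proposition covers short horizons.

**Proposition 4.** *Let $0<C<F\le1$, with total perfect substitution. Suppose that all $n$ tools cost $C$, that one uniformly drawn tool always has value $F$, and that the others always have value $0$. If $T\le Cn/(2F)$, no strategy has a positive expected payoff.*

## 6 Remaining Work and Conclusion

At horizons close to the number of tools, evaluating tools one at a time gives the best possible worst-case guarantee. Evaluating bundles improves this guarantee at longer horizons, in steps. The location of the steps is set by the dispersion of costs.

These are worst-case statements for large $n$. The constants are large, and the results do not rank heuristics in small test problems. Theorem 1 also leaves open what happens at the steps themselves, and at horizons between $n$ and $n\ln n$.

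Both heuristics bring back tools that they have rejected, a feature that Francetich (2014) calls for. I do not know whether a heuristic that only discards tools can attain the same guarantees.

## Appendix

Call a trial *accurate* if $|\hat I(S)-I(S)|\le\varepsilon\max\{I(S),c(S)\}$ for all $S\subseteq Y$.

**Lemma 1.** *Conditional on the past, a trial is accurate with probability at least $1-4\varepsilon^4/n^3$.*

*Proof.* Fix a non-empty $S$ and let $z:=\max\{I(S),c(S)\}\ge u|S|$. The estimate $\hat I(S)$ is an average of $m$ independent variables in $[0,1]$, each with variance at most $z$. By Bernstein's inequality,

$$\Pr\left(|\hat I(S)-I(S)|>\varepsilon z\right)\le2e^{-m\varepsilon^2z/3}\le2(\varepsilon/n)^{4|S|}.$$

There are at most $n^k$ sets of size $k$, and $2\sum_{k\ge1}(\varepsilon^4/n^3)^k\le4\varepsilon^4/n^3$. □

**Lemma 2.** *Suppose that one of the heuristics runs at most $N$ trials, lasting at most $\tau$ periods in total. Suppose that, when all trials are accurate, it spends at most $b$ during them and ends with a staff $A$ such that $r(A)\ge\underline r$, where $\underline r\le1$. Then its payoff is at least*

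$$\underline r-\frac{\tau+b}{T}-\frac{4N(n+1)\varepsilon^4}{n^3}.$$

*Proof.* Let $U:=(1-\alpha)\sum_t\alpha^tr(a_t)$. If all trials are accurate, then $U\ge r(A)-(\tau+b)/T$, because $r(A)\le1$ and $1-\alpha^\tau\le\tau/T$. In all cases $U\ge-n$, because no carried tool costs more than $1$. Apply Lemma 1 and a union bound. □

**Proof of Proposition 1.** Fix a bundle $O$, and let $F:=f(O)$ and $C:=c(O)$. If $C>1$, the claimed bound is the same as for the empty bundle. So assume $C\le1$; then $O$ contains no tool that costs more than $1$. Suppose that all trials are accurate.

Consider a trial with hurdle $\theta\ge1$ that ends with the set $S$. Summing the hiring conditions gives $\hat I(S)\ge\theta c(S)\ge c(S)$. If $I(S)\le\hat I(S)$, accuracy gives $I(S)\ge(1-\varepsilon)\hat I(S)$, and otherwise this inequality is immediate. Thus

$$I(S)\ge(1-\varepsilon)\theta c(S).\tag{1}$$

Let $O_Y:=O\cap Y$ and $D_Y:=I(S\cup O_Y)-I(S)$. Each tool in $O_Y\setminus S$ was rejected against a subset of $S$. As $\hat I$ is submodular, $\hat I(S\cup O_Y)\le\hat I(S)+\theta c(O_Y)$. Applying accuracy to $S\cup O_Y$ and to $S$, and then using (1),

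$$(1-\varepsilon)D_Y\le(\theta+\varepsilon)c(O_Y)+2\varepsilon I(S)+2\varepsilon c(S)\le(1+\varepsilon)\theta c(O_Y)+5\varepsilon I(S).$$

Let $y_p$ be the expected gross reward of the staff after pass $p$, and $y_{-1}$ that of the initial staff. Within a pass, the terms $I(S)$ add up to $y_p-y_{p-1}\le1$. Monotonicity and submodularity of $f$ give

$$F-y_p\le\sum_YD_Y\le(1+3\varepsilon)\theta_pC+6\varepsilon.\tag{2}$$

By (1), the tools hired in pass $p$ cost at most $(y_p-y_{p-1})(1/\theta_p+2\varepsilon)$. Since $\theta_P=1$, summation by parts shows that the final staff $A$ satisfies

$$r(A)\ge y_P-\sum_{p=0}^P\frac{y_p-y_{p-1}}{\theta_p}-3\varepsilon\ge\sum_{p=0}^{P-1}y_p\left(\frac1{\theta_{p+1}}-\frac1{\theta_p}\right)-3\varepsilon.$$

For $s\in[1/\theta_p,1/\theta_{p+1}]$ we have $\theta_p\le(1+\varepsilon)/s$. Hence, by (2),

$$y_p\ge\left(F-6\varepsilon-(1+5\varepsilon)C/s\right)^+\ge(F-C/s)^+-11\varepsilon.$$

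Integrating over $[1/\theta_0,1]$, where $1/\theta_0\le\varepsilon$, yields $r(A)\ge\Phi_\infty(F,C)-15\varepsilon$.

It remains to count the cost of the trials. Let $\ell:=\ln(n/\varepsilon)$. A trial of class $i$ lasts at most $13\ell2^i/\varepsilon^2$ periods. So a pass lasts at most $52\ell n/\varepsilon^3$ periods, and spends at most $26\ell/\varepsilon^2$ on each tool under trial. By (1), the staff always costs at most $2$ per period.

The number of passes depends only on $\varepsilon$. Thus $\tau+b\le\Lambda'n\ln n$ for a constant $\Lambda'$ that depends only on $\varepsilon$. The number of trials is $O(n/\varepsilon^3)$, so the last term in Lemma 2 is $O(\varepsilon)$. Choose $\varepsilon$ small, and then $\Lambda$ large. □

**Proof of Proposition 2.** Fix $O$, $F$ and $C\le1$ as above, and suppose that all trials are accurate. Each chosen set does at least as well as the empty set, so $c(S_s)\le1$. The estimation errors for $S_s$ and for each $O\cap Y$ are therefore at most $\varepsilon$.

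Fix $j$. Let $A_s$ be the staff after round $s$, and let $z_s:=F-f(A_s)$. In round $s$, submodularity gives $\sum_YI(O\cap Y)\ge z_{s-1}$. Comparing $S_s$ with the average of the $L$ sets $O\cap Y$,

$$q^{j-s}(z_{s-1}-z_s)-c(S_s)\ge\frac{q^{j-s}z_{s-1}-C}{L}-2\varepsilon.$$

Equivalently,

$$q^{j-s}z_s+c(S_s)\le q^{j-s+1}z_{s-1}+\frac CL+2\varepsilon.$$

Sum over $s$, and use $z_0\le F$ and $c(A_0)\le\varepsilon$. Candidate $j$ then has expected profit at least

$$F(1-q^j)-\frac{jC}{L}-(2j+1)\varepsilon.$$

As $q^J\le\varepsilon$, restricting the supremum in $\Phi_L$ to $j\le J$ loses at most $\varepsilon$. Each score is within $J\varepsilon$ of the candidate's expected profit minus $r(A_0)$. Hence the final staff satisfies $r(A)\ge\Phi_L(F,C)-(4J+2)\varepsilon$.

There are at most $LJ^2$ trials. With $\ell:=\ln(n/\varepsilon)$, a trial of class $i$ lasts at most $13\ell\rho^i/\varepsilon^2\le13\ell n/\varepsilon^3$ periods. It spends at most $13\ell n\rho/\varepsilon^2$ on the tools under trial. The staff costs at most $J+1$ per period. Thus $\tau+b\le\Lambda'n^{1+\beta/L}\ln n$, where $\Lambda'$ depends only on $L$ and $\varepsilon$. Both $J\varepsilon$ and $LJ^2\varepsilon^4$ vanish as $\varepsilon\to0$, so Lemma 2 completes the proof. □

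In what follows, $[k]:=\{1,\ldots,k\}$.

**Lemma 3.** *Fix integers $j\ge2$ and $d\ge1$. Let $D$ be the number of subsets of $[Q]$ of size at most $d$, and let $M:=D^5$. Draw $h_1,\ldots,h_M:[Q]\to\{0,1\}$ with independent Bernoulli$(1/j)$ entries. With probability tending to $1$ as $Q\to\infty$, there is a distribution $\lambda$ on $[M]$ with the following property. If $m$ is drawn from $\lambda$, the values of $h_m$ at any $d$ distinct points are independent Bernoulli$(1/j)$ variables.*

*Proof.* For $|S|\le d$, let

$$\chi_S(h):=\prod_{\omega\in S}\frac{h(\omega)-1/j}{\sqrt{(1/j)(1-1/j)}}.$$

These functions are orthonormal under the product distribution. They are bounded by a constant $b$ that depends only on $j$ and $d$. Define the $D\times D$ matrix $\Gamma_{SS'}:=M^{-1}\sum_m\chi_S(h_m)\chi_{S'}(h_m)$.

The expected squared Frobenius norm of $\Gamma-\mathrm{Id}$ is at most $D^2b^4/M$. So this norm is at most $1/D$, except with probability at most $b^4/D$. In that case, let $e$ be the unit vector at $S=\emptyset$. The vector $\xi:=\Gamma^{-1}e$ satisfies $\|\xi-e\|_2\le2/D$. For large $Q$,

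$$\lambda_m:=\frac1M\sum_S\xi_S\chi_S(h_m)\ge\frac1M\left(1-\frac{2b}{\sqrt D}\right)>0.$$

Moreover, $\sum_m\lambda_m\chi_S(h_m)=(\Gamma\xi)_S$ equals $1$ for $S=\emptyset$ and $0$ otherwise. Thus $\lambda$ is a probability distribution, and its marginals on any $d$ points are those of the product distribution. □

**Proof of Proposition 3.** I give the construction for $F=1$. For general $F$, apply it with $C/F$ in place of $C$ and multiply values and costs by $F$. The lower bound on costs continues to hold for large $n$. It suffices to prove the bound with $3\delta$ in place of $\delta$, for $\delta<1/2$.

Choose $\kappa$ with $\gamma<\kappa<\beta/(L-1)$. Choose $\eta\in(0,1)$ with $\kappa(1-\eta)>\gamma$, and an integer $d\ge1$ with $\eta(d+1)\ge L$. Let $Q:=\lceil\ln^2n\rceil$, and let $M$ be as in Lemma 3, so that $M=n^{o(1)}$. Set

$$K:=\lfloor n^\kappa\rfloor,\qquad K_0:=\left\lfloor\frac{n}{LMK^{L-2}}\right\rfloor.$$

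For large $n$ we have $K_0\ge K$. Also,

$$\frac{n^{1+\gamma}}{K_0K^{L-1-\eta}}\to0.\tag{3}$$

*Step 1: The tools.* Take a rooted tree whose nodes are called *teams*. The root is at level $L$ and has $K_0$ children. Each team at a level from $2$ to $L-1$ has $K$ children. The leaves are at level $1$. Level $j<L$ thus has $K_0K^{L-1-j}$ teams.

For each level $j\ge2$, fix a *codebook* of functions $h_{j,1},\ldots,h_{j,M}:[Q]\to\{0,1\}$, to be chosen in Step 2. The codebook of level $1$ consists of the constant function $1$.

A tool at level $j$ is a triple consisting of a level-$j$ team, a *cell* $i\in[K^{j-1}]$, and the index of a level-$j$ codeword. It costs $(C/L)K^{-(j-1)}$, which exceeds $n^{-\beta}$ for large $n$. There are at most $LMK_0K^{L-2}\le n$ such tools. Add worthless tools of cost $1$ to bring the total to $n$.

Each team $u$ at a level $j<L$ has a *pattern* $g_u:[K^j]\times[Q]\to\{0,1\}$. The patterns are the unknown parameters, and they determine $\mu$ as follows. In each period, a cell $i_j\in[K^{j-1}]$ and a position $\omega_j\in[Q]$ are drawn for each level $j$, uniformly and independently. A level-$j$ tool is *active* if its cell is $i_j$. It has value $1$ if all of the following hold, and value $0$ otherwise:

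- it is active;
- its codeword equals $1$ at $\omega_j$;
- $g_u(i_{k+1},\omega_{k+1})=0$ for each $k=j,\ldots,L-1$, where $u$ is the level-$k$ team on the path from the tool's team to the root.

Let $N(a)$ be the number of active tools in $a$. For a bundle with no worthless tools,

$$c(a)=\frac CL\,E[N(a)].\tag{4}$$

*Step 2: The prior.* Draw *null patterns* $g_u^0$ with independent entries, which are Bernoulli$(1/(j+1))$ for teams at level $j$. Draw the codebook of each level $j\ge2$ independently, as in Lemma 3.

For a level $j\ge2$ and a cell $i\in[K^{j-1}]$, list the level-$j$ codewords together with the functions $g_u^0(i,\cdot)$ for all teams $u$ at level $j-1$. All of these have independent Bernoulli$(1/j)$ entries. Let $N_0:=\lceil L/C\rceil$.

Call the draw *typical* if the following holds for every such list and every selection of at most $N_0$ distinct members. The joint distribution of their values at a uniform $\omega\in[Q]$ is within total variation distance $\delta/L$ of that of independent Bernoulli$(1/j)$ variables.

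The number of selections is polynomial in $n$. By Hoeffding's inequality, each one fails with probability at most a constant times $e^{-bQ}$, for a constant $b>0$. Since $Q\ge\ln^2n$, the draw is typical with probability $1-o(1)$.

We can therefore fix codebooks with two properties. Each has a distribution $\lambda^j$ as in Lemma 3. And, given the codebooks, the null patterns make the draw typical with probability $1-o(1)$.

Now draw a leaf $u_1$ uniformly, independently of the null patterns. Let $u_1,u_2,\ldots,u_L$ be the path from it to the root. Teams off this path keep their null patterns. For each $j<L$ and each cell $i\in[K^j]$, let $g_{u_j}(i,\cdot)$ be a level-$(j+1)$ codeword drawn independently from $\lambda^{j+1}$. This defines a prior with finite support.

Every distribution in its support lies in $\mathcal M(1,C)$. To see this, take the tool of $u_1$. For each $j\ge2$ and each cell $i$, add the tool of team $u_j$ in cell $i$ whose codeword was drawn as $g_{u_{j-1}}(i,\cdot)$. This bundle costs $C$.

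Let $b_1:=1$ and $b_j:=g_{u_{j-1}}(i_j,\omega_j)$ for $j\ge2$. The bundle's active tool at level $j$ has value $1$ exactly when $b_j=1$ and $b_k=0$ for all $k>j$. This holds for the largest $j$ with $b_j=1$. So the bundle's gross reward is always $1$.

*Step 3: Profit away from the hidden path.* Let $X^*$ be the set of tools that belong to $u_{L-1}$ or its descendants. I claim that, for a typical draw and every bundle $a$,

$$r(a)\le\Phi_L(1,C)+\delta+\frac LC\,c(a\cap X^*).\tag{5}$$

Worthless tools only lower the left side, so ignore them. Suppose first that $a\cap X^*=\emptyset$, so that only null patterns matter. Condition on the cells $i_1,\ldots,i_L$. I show that

$$E[W(a,v)\mid\text{cells}]-\frac CL\,N(a)\le\Phi_L(1,C)+\delta.\tag{6}$$

If $N(a)>N_0$, the left side is negative. Otherwise, the values of the active tools depend on at most $N_0$ members of the list of each level. The positions $\omega_j$ are independent. By typicality, we may replace all the bits involved by independent Bernoulli bits, at a total error of at most $\delta$.

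After this replacement, an active tool at level $j$ has value $1$ with probability

$$\frac1j\prod_{k=j+1}^L\left(1-\frac1k\right)=\frac1L.$$

Its value is non-decreasing in the codeword bits and in the complements of the pattern bits. The inequality of Harris (1960) states that, for independent bits, the probability of an intersection of decreasing events is at least the product of their probabilities. So all active tools fail with probability at least $(1-1/L)^{N(a)}$. The definition of $\Phi_L$ now gives (6).

Taking expectations in (6) and using (4) gives $r(a)\le\Phi_L(1,C)+\delta$. For a general bundle, use $r(a)\le r(a\setminus X^*)+f(a\cap X^*)$ and $f(a\cap X^*)\le E[N(a\cap X^*)]$. With (4), this proves (5).

*Step 4: The decision maker does not find $X^*$.* Fix a strategy $\sigma$, and set

$$T':=\lceil T\ln(1/\delta)\rceil,\qquad B:=T/\delta^2.$$

Let $\bar\sigma$ follow $\sigma$ until period $T'$, or until the next bundle would take total spending above $B$, whichever comes first. From then on, $\bar\sigma$ carries nothing. Let $s^*$ be its total spending on $X^*$, and define

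$$Z:=\min\left\{1,\frac{Ls^*}{CT}\right\}.$$

I show that $E[Z]\to0$, uniformly in $\sigma$ and $T$.

Say that a team $u$ at level $j<L$ is *consulted at cell $i_{j+1}$* in a period if some active carried tool belongs to $u$ or to a descendant of $u$. Let the *record* contain, for each period before $T'$:

- the bundle chosen;
- all cells and positions drawn;
- the bit $g_u(i_{j+1},\omega_{j+1})$ of each consulted team.

The record determines everything that the decision maker observes. Let $\Pr_0$ be its distribution under $\bar\sigma$ when every team has its null pattern. Let $\Pr_{u_1}$ be its distribution under the prior, given $u_1$. Let $\mathcal E(u_1)$ be the set of records in which none of $u_1,\ldots,u_{L-1}$ is consulted more than $d$ times at any one cell.

The probability of a record is a product of the probabilities of the choices, of the cells and positions, and of the revealed pattern bits. The first two kinds of factor are the same under both distributions. The last kind splits into one factor for each team and cell. By Lemma 3, these factors also agree for records in $\mathcal E(u_1)$. The two distributions therefore coincide on $\mathcal E(u_1)$, and

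$$E_{u_1}[Z]\le E_0[Z]+\Pr\nolimits_0\left(\mathcal E(u_1)^c\right).\tag{7}$$

Average (7) over $u_1$, noting that $\Pr_0$ does not depend on $u_1$. The team $u_{L-1}$ is uniform among $K_0$ teams, whose sets of tools, descendants included, are disjoint. So the average of $E_0[Z]$ is at most

$$\frac{LB}{CTK_0}=\frac{L}{C\delta^2K_0}\to0.$$

For the second term, fix a level $j<L$. By (4), the expected number of active carried tools, summed over all periods, is at most $LB/C$. Each causes at most one level-$j$ team to be consulted. The team $u_j$ is uniform among $K_0K^{L-1-j}$ teams. By Markov's inequality, the average probability that it is consulted more than $K^{j-\eta}$ times is at most

$$\frac{LB}{CK_0K^{L-1-\eta}},$$

which tends to $0$ by (3).

Whether a given level-$j$ team is consulted in a period depends only on the bundle and on $i_1,\ldots,i_j$. The cell $i_{j+1}$ is uniform and independent of these and of the past. Hence the cells of the team's successive consultations form an initial segment of an independent uniform sequence in $[K^j]$. The probability that some cell appears $d+1$ times among the first $K^{j-\eta}$ terms is at most

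$$K^{(j-\eta)(d+1)}K^{-jd}=K^{j-\eta(d+1)}\le\frac1K.$$

Summing over $j$, the average of $\Pr_0(\mathcal E(u_1)^c)$ tends to $0$. Thus $E[Z]\to0$.

*Step 5: Conclusion.* Run $\sigma$ and $\bar\sigma$ with the same random draws. Let $U:=(1-\alpha)\sum_t\alpha^tr(a_t)$ under $\sigma$, so that $U\le1$. Since $T\ge2$, we have $\alpha^T\ge1/4$. Hence $\alpha^t\ge\delta^2$ for $t<T'$. Also, $\alpha^{T'}\le\delta$.

If $\sigma$ spends more than $B$ before period $T'$, its normalized discounted cost exceeds $\delta^2B/T=1$. In that case $U\le0$. Otherwise $\sigma$ agrees with $\bar\sigma$ before $T'$, and the later periods contribute at most $\delta$ to $U$. In both cases, (5) shows that for a typical draw

$$U\le\Phi_L(1,C)+2\delta+Z.$$

Atypical draws have probability $o(1)$. So $E[U]\le\Phi_L(1,C)+3\delta$ for large $n$. □

**Proof of Proposition 4.** It suffices to consider deterministic strategies. Number the tools in the order in which they are first carried along the history in which all observed values are $0$. Let the corresponding dates be $t_1\le\cdots\le t_n\le\infty$.

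If tool $i$ is the valuable one, the normalized gross payoff is at most $F\alpha^{t_i}$. The normalized cost is at least $(C/T)\sum_{k\le i}\alpha^{t_k}$. The expected payoff is therefore at most

$$\frac1n\sum_{i=1}^n\alpha^{t_i}\left[F-\frac CT(n-i+1)\right].$$

The first $k$ brackets add up to at most $k[F-Cn/(2T)]\le0$. The weights $\alpha^{t_i}$ are non-negative and non-increasing. Summation by parts shows that the sum is non-positive. □

**Proof of Theorem 1.** For part 1, carrying nothing shows that $\mathcal R\le1$ and $\mathcal G\ge0$. Proposition 4 gives $\mathcal G(F,C)\le0$ for large $n$. Applied with $F=1$ and an arbitrarily small $C$, it also gives $\mathcal R\to1$.

For part 3, note that $\gamma>\beta/L$. Proposition 2 gives $\liminf\mathcal G\ge\Phi_L$. Taking $j=L$ in the definition of $\Phi_L$ shows that

$$\Phi_L(F,C)\ge F-C-(1-1/L)^L.$$

Hence $\limsup\mathcal R\le(1-1/L)^L$.

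If $L=1$, the reverse inequalities follow from a specification with one tool of constant value $F$ and cost $C$, the other tools being worthless. If $L\ge2$, then $\gamma<\beta/(L-1)$. Proposition 3, applied with a slightly larger exponent, gives $\limsup\mathcal G\le\Phi_L$. To bound the regret, take $F=1$ and $C=(1-1/L)^L$. The supremum defining $\Phi_L(1,C)$ is then attained at $j=L$, so

$$1-C-\Phi_L(1,C)=(1-1/L)^L.$$

Proposition 3 therefore gives $\liminf\mathcal R\ge(1-1/L)^L$.

For part 2, Proposition 1 gives $\liminf\mathcal G\ge\Phi_\infty$. Since $\Phi_\infty(F,C)\ge F-C-1/e$, it also gives $\limsup\mathcal R\le1/e$. Proposition 3 now applies for every $L\ge2$. Thus $\liminf\mathcal R\ge(1-1/L)^L$ and $\limsup\mathcal G\le\Phi_L$ for every such $L$. Let $\psi_L:=-L\ln(1-1/L)$, which tends to $1$. Then

$$\Phi_L(F,C)\le\Phi_\infty(F,C/\psi_L)\to\Phi_\infty(F,C),$$

and letting $L\to\infty$ proves part 2.

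All the impossibility arguments use total perfect substitution and two-valued tools, which proves the last statement. □
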